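# Polylogarithmically Stable Relabeling of Multigraphs with Optimal Class-Redundancy $2^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal model on graphs can be obtained by randomly renumbering the input and averaging a neural network over the results. We study how many different renumbered copies are needed if the model must also be stable under edits. For all $n$-node multigraphs with edge multiplicities at most $n^3$, we give an isomorphism-invariant random relabeling with only $2^{O(n)}$ possible outputs per isomorphism class. It runs in expected polynomial time, and one edit of the input moves its output distribution by $(\log n)^{O(1)}$ edits in Wasserstein distance. The number of outputs is optimal on this domain up to the constant in the exponent: $2^{\Omega(n)}$ are needed even if an edit may be amplified by a factor $cn$. That lower bound uses parallel edges. Amplification $o(\log n)$ forces $(n!)^{1-o(1)}$ outputs, already on simple graphs.

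## 1 Introduction

Brüel-Gabrielsson [1] observed that universal approximation on graphs does not require a canonical form. It is enough that non-isomorphic graphs never share an encoding. An isomorphism class may then have several encodings, and their number is its *class-redundancy*. The algorithm of [1] breaks ties at random and averages over runs, with class-redundancy at most $m!\,2^m$ on graphs with $m$ edges. That paper asks for smaller class-redundancy, and also for encodings that are close when the graphs are similar. We determine how far these two goals are compatible for encoders that output a renumbered copy of their input.

Such encoders underlie relational pooling [2], frame averaging [3] and probabilistic symmetrization [4]. A uniformly random numbering is perfectly stable but has up to $n!$ outputs. A canonical form has one output. It can be computed in time $2^{O(n)}$ [5], and even in quasipolynomial time [6], but it comes with no stability guarantee. The closest work is that of Dym, Lawrence and Siegel [7]. They rule out continuous canonicalization of point clouds and construct small weighted frames that preserve continuity. Our question is the quantitative one for graphs, with Lipschitz constants in place of continuity.

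Several of our tools are borrowed. Measuring the sensitivity of a randomized algorithm in Wasserstein distance follows [8]. Individualizing a few nodes to make a graph sparse goes back to Zemlyachenko [9], and separating the resulting components is in the spirit of [5]. We also use random node features [10], personalized PageRank [11] and the memoryless assignments of Berger et al. [12]. The lower bounds use random-graph asymmetry [13], parity gadgets [14, 15] and quotients of the cube by codes [16].

The contributions are: (i) A polylogarithmically stable encoder with class-redundancy $2^{O(n)}$ for all multigraphs with multiplicities at most $n^3$, with no assumption on degree or structure. (ii) Lower bounds showing that its class-redundancy is optimal up to the constant in the exponent, and that its stability is optimal up to the power of the logarithm. (iii) A weaker lower bound for arbitrary multivalued encodings into $\ell_1$. The proofs are in the Appendices.

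## 2 Theory

This section (i) defines stable encoders and states the main theorem, (ii) gives the matching lower bounds, (iii) treats encodings that are not relabelings, and (iv) outlines the algorithm.

### 2.1 Preliminaries

Throughout, $n$ is sufficiently large, $V=[n]$ and $L=\lceil\log_2 n\rceil$. The letters $c,C$ in theorem statements denote positive absolute constants.

**Definition 1.** Let $\mathcal G_n$ be the set of symmetric $n\times n$ matrices with entries in $\{0,\dots,n^3\}$, viewed as multigraphs with loops. Put
$$\|G-H\|=\sum_{u\le v}|G_{uv}-H_{uv}|,\qquad \operatorname{ed}(G,H)=\min_{\pi}\|\pi G-H\|,$$
where $\pi$ ranges over the permutations of $V$.

**Definition 2.** An *encoder* assigns to each $G\in\mathcal G_n$ a probability distribution $\mu_G$ on the graphs isomorphic to $G$, depending only on the isomorphism class of $G$. Its *class-redundancy* is $\max_G|\operatorname{supp}\mu_G|$.

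**Definition 3.** Let $W(\mu,\mu')$ be the minimum of $\mathbb E\|Z-Z'\|$ over couplings of $Z\sim\mu$ and $Z'\sim\mu'$. An encoder is *$D$-stable* if $W(\mu_G,\mu_H)\le D\operatorname{ed}(G,H)$ for all $G,H$.

The inequality $W(\mu_G,\mu_H)\ge\operatorname{ed}(G,H)$ is automatic, so a stable encoder is bi-Lipschitz. By the triangle inequality, it suffices to check stability when $\|G-H\|=1$.

**Theorem 1 (stable encoding theorem).** *There is a $(\log n)^{C}$-stable encoder on $\mathcal G_n$ with class-redundancy at most $2^{Cn}$. It can be sampled in expected polynomial time.*

### 2.2 Lower Bounds

**Theorem 2.** *Every $D$-stable encoder on $\mathcal G_n$ has class-redundancy at least $2^{n/40-CD}$.*

**Theorem 3.** *Every $D$-stable encoder has class-redundancy at least $n!\,2^{-CDn}$, even if it is defined only on simple graphs.*

The least class-redundancy of a $D$-stable encoder on $\mathcal G_n$ is therefore

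- $(n!)^{1-o(1)}$ for $1\le D=o(\log n)$;
- $2^{\Theta(n)}$ for $(\log n)^C\le D\le cn$.

In particular, relaxing stability from polylogarithmic to $cn$ can improve only the constant in the exponent.

### 2.3 Arbitrary Multivalued Encodings

**Theorem 4.** *Let $F$ assign to each isomorphism class in $\mathcal G_n$ a nonempty set of at most $R$ points of $\ell_1$. Suppose that, for all $G,H$,*
$$\operatorname{ed}(G,H)\le\min_{x\in F(G),\,y\in F(H)}\|x-y\|_1\le D\operatorname{ed}(G,H).$$
*Then $R\ge 2^{cn/D-1}$.*

The graphs in its proof are simple and have degree at most 12, apart from loops that serve as node labels. So polylogarithmic distortion requires class-redundancy $2^{n^{1-o(1)}}$ for any representation in $\ell_1$, even on such graphs.

### 2.4 Algorithmic Idea

We view the multiplicities at a sequence of precisions, called *scales*. At each scale we build a *skeleton*: a colored digraph with small components whose automorphisms preserve the graph at that precision. The node numbering is chosen from coarse scales to fine ones, and each scale uses only the freedom left by the previous skeleton.

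An edit is visible at precision $\Delta$ with probability $O(1/\Delta)$. Renumbering a node at that scale costs $\Delta$ times a polylogarithmic factor. These two effects cancel.

To build a skeleton, suppose that color classes have size at most $k$. Sparse random labels separate nodes whose rows differ in many places. The remaining differences form a graph of degree $(\log k)^{O(1)}$. Its small components go into the skeleton, and its large components are divided into classes of size $(\log k)^{O(1)}$. The random choices that matter can be described with $O(n/\log k)$ bits. Repeating the step from $k=n$ down to a constant costs $O(n)$ bits in total. The same bits serve all scales.

## 3 Method

This section (i) describes the encoder, (ii) states the properties that give Theorem 1, and (iii) draws the consequence for neural networks.

### 3.1 The Algorithm

All random choices are independent.

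**Scales.** Let $K\ge2$ be an integer of size $L^{O(1)}$, fixed in Appendix B.5. Let $h$ be least with $K^h\ge n^4$, and put $\Delta_j=K^{h-j}$ for $0\le j\le h$. Choose:

- a uniformly random ranking of the nodes;
- shifts $s$ and $(s_w)_{w\in V}$, uniform in $\{0,\dots,\Delta_0-1\}$;
- a set $A$ containing each node with probability $1/L$.

For $1\le j\le h$ define
$$q_j(u,w)=\Big\lfloor\frac{G_{uw}+s}{\Delta_j}\Big\rfloor,\qquad \operatorname{Dif}_j(u,v)=\{w:q_j(u,w)\ne q_j(v,w)\},$$
$$\operatorname{sk}_j(v)=\Big\{\Big(\operatorname{rank}(w),\Big\lfloor\frac{G_{vw}+s_w}{\Delta_j}\Big\rfloor\Big):w\in A\Big\}.$$
The values of $q_j$ and $\operatorname{sk}_j$ determine those at scale $j-1$. Hence $\operatorname{Dif}_j(u,v)$ grows with $j$. A node $w$ *splits* a set $X$ at scale $j$ if $q_j(\cdot,w)$ is not constant on $X$.

**Levels.** Put $k_0=n$ and
$$\ell_i=\lceil\log_2k_i\rceil,\qquad p_i=\ell_i^{-2},\qquad d_i=20\ell_i^3,\qquad k_{i+1}=d_i^{15}.$$
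Fix a constant $k_*$ such that $k_{i+1}\le\sqrt{k_i}$ whenever $k_i>k_*$. Let $r$ be the first index with $k_r\le k_*$. Then
$$r=O(\log^*n),\qquad k_1\cdots k_r=L^{O(1)},\qquad \sum_{i<r}1/\ell_i=O(1).\tag{1}$$

For every scale $j$, level $i$ receives a coloring $c_j$ of $V$ and a set $U_j$ of *active* nodes. At level 0 all nodes are active and have the same color. The inputs will satisfy:

- **(I1)** $c_j(v)$ records $c_{j-1}(v)$ and whether $v\in U_j$.
- **(I2)** Every active color class has at most $k_i$ nodes.
- **(I3)** A node that splits an active class is active. If $i\ge1$, it splits at most $k_i$ active classes at each scale.

Suppose that, at a given level, $v$ is first active at scale $j$. Let $\operatorname{id}(v)\in[k_i]$ be its position by rank in its $c_j$-class, and put $\operatorname{name}(v)=(j,c_j(v),\operatorname{id}(v))$. Within a level, distinct nodes have distinct names.

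---

**Algorithm 1: one level $i<r$** (the index $i$ is omitted).

Give each node a *label* $\lambda(v)$, which is $0$ with probability $1-p$ and otherwise uniform in $[k^{20}]$. *Mark* each node with probability $p$. Choose $\theta\in[\frac1{4d},\frac1{2d}]$ and $\eta\in[\frac12d^{-14},d^{-14}]$, each uniformly among $n^{20}$ equally spaced points. For $j=1,\dots,h$:

1. **Refine.** Let $\chi_j(v)$ be the multiset of pairs $(\lambda(w),q_j(v,w))$ with $\lambda(w)\ne0$. An active $v$ is *bad* if some $u$ with the same $c_j$ and $\chi_j$ has $|\operatorname{Dif}_j(u,v)|>d$. Let $\hat c_j(v)$ consist of $c_j(v)$, $\chi_j(v)$ and, if $v$ has been bad at some scale $\le j$, its name. The $\hat c_j$-classes in $U_j$ are the *cells*.

2. **Link.** For $u$ in a cell $X$ and $w\in V$, draw a *link* $u\to w$ with value $q_j(u,w)$ if at least $\theta|X|$ nodes $u'\in X$ have $q_j(u',w)\ne q_j(u,w)$. By (I3), $w$ is active. A *hub* is a node with more than $d^3$ incoming links. Let $\Lambda_j$ be the digraph on $U_j$ formed by the links whose head is not a hub.

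3. **Retire.** The weak components of $\Lambda_j$ with at most $d$ nodes are *retired* at this scale. Let $U_j^+$ be the union of the other components.

4. **Tag.** Let $\mathcal L_j$ be the $n\times n$ Laplacian of the simple undirected graph underlying $\Lambda_j$. Put
$$P_j=(I+d^6\mathcal L_j)^{-1},\qquad N_j(v)=\{w:P_j(v,w)\ge\eta\}.$$
If $v\in U_j^+$ for the first time, its *tag* is the least name of a marked node in $N_j(v)$. If there is none, $v$ is *lost* and its tag is its own name.

5. **Recolor.** Let $c_j^+(v)$ record:
   - $c_{j-1}^+(v)$ (empty if $j=1$), $\hat c_j(v)$, and whether $v\in U_j^+$;
   - the tag of $v$, if it has just received one;
   - the name of $v$, if it is a hub;
   - the pairs $(\operatorname{name}(w),q_j(v,w))$ for all links from $v$ to hubs $w$.

The pairs $(c_j^+,U_j^+)$ are the input of level $i+1$.

---

**Skeletons.** The arcs of the skeleton $S_j$ are the links in the components retired at scale $j$, over all levels. Each arc is colored by its level and value. The color of a node consists of $\operatorname{sk}_j(v)$, its level-$r$ color $c_j(v)$, and its level-$r$ name if it has been active there at some scale $\le j$.

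At a given scale a node is retired at most once. So components of $S_j$ have at most $d_0=20L^3$ nodes. Let $S_0$ have one color and no arcs, and put $\Gamma_j=\operatorname{Aut}(S_j)$.

**Numbering.** We use two published results.

**Fact 1** (Babai [6]). *A canonical labeling of an $m$-node graph can be computed in time $\exp((\log m)^{O(1)})$.*

By the standard encoding of colored digraphs as graphs, we can thus compute the canonical form, or *type*, of a skeleton component in time polynomial in $n$.

**Fact 2** (Berger et al. [12], Theorem 2 and the remark after it). *There is an explicit, polynomial-time rule that assigns to every $T\subseteq[t]$ with $|T|\le n$ a bijection $[|T|]\to T$, such that inserting or deleting one element changes at most $(\log nt)^{O(1)}$ values.*

A *standard naming* of a skeleton numbers the components of each type $1,2,\dots$ and chooses an isomorphism from each component to its type. It sends a node to the triple (type, component number, position in the type). The standard namings of $S_j$ form a single coset $\nu\Gamma_j$.

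Let $Y$ and $Z$ be isomorphic copies of a skeleton. Define an isomorphism $\operatorname{Place}_j(Z,Y):Z\to Y$ as follows. Encode each component, including the identities of its nodes, as an integer. Its *fingerprint* is this integer modulo a random prime below $n^{C_1}$. Here $C_1$ is a large constant, and one prime is drawn for each $j$. For each type, use Fact 2 to order the fingerprints from $Z$ and, separately, those from $Y$. Match components in equal positions. Map each to its partner by an isomorphism that depends only on the two components.

---

**Algorithm 2: stable relabeling.**

1. Build $S_1,\dots,S_h$ and put $Y_0=S_0$.
2. For $j=1,\dots,h$, choose any standard naming $\nu_j$ of $S_j$, and put
$$\beta_j=\operatorname{Place}_j(\nu_jS_{j-1},Y_{j-1}),\qquad \pi_j=\beta_j\nu_j,\qquad Y_j=\pi_jS_j.$$
3. Output $\pi_hG$.

---

Call a node *special* at level $i<r$ if it has a nonzero label, is marked, or is ever bad, a hub or lost. A run *fails*, and is restarted with fresh randomness, in any of these cases:

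- **(F1)** Two nodes $u,v$ with equal $\operatorname{sk}_j$ have $\sum_w\min(|G_{uw}-G_{vw}|,\Delta_j)>20L^2\Delta_j$.
- **(F2)** Some node is bad at level 0.
- **(F3)** $|A|>2n/L$, or some level $i<r$ has more than $10p_in$ special nodes.
- **(F4)** Two components of one argument of $\operatorname{Place}_j$ have the same fingerprint.

### 3.2 Properties of the Skeletons

**Lemma 1 (one level).** *Algorithm 1 preserves (I1)–(I3). Each node has at most $4d^2$ outgoing links at each scale, and at most $pn$ nodes are ever hubs. Moreover, $|N_j(v)|\le2d^{14}$ for all $v$, and $|N_j(v)|\ge d$ for $v\in U_j^+$.*

**Lemma 2 (automorphisms).** *We have $\Gamma_0\supseteq\dots\supseteq\Gamma_h$ and $\Gamma_h\subseteq\operatorname{Aut}(G)$. Unless (F1) occurs, every $\sigma\in\Gamma_j$ that moves $m$ nodes satisfies $\|\sigma G-G\|\le40L^2\Delta_jm$.*

**Lemma 3 (class-redundancy).** *A run fails with probability $O(n^{-10})$. The output of a successful run defines an encoder with class-redundancy $2^{O(n)}$.*

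For the last lemma, let $G$ and $G'$ differ by one unit on the pair $\{a,b\}$. Run the algorithm on both with the same random choices, and use primes for the second run. Let $j_0$ be the first scale at which $q_j$ or $\operatorname{sk}_j$ differs. Let $e_j$ count the nodes whose color or incident arcs differ between $S_j$ and $S_j'$. Then $e_j=0$ for $j<j_0$.

**Lemma 4 (sensitivity).** *Fix all random choices except the thresholds $\theta,\eta$ of the levels, and suppose that (F2) occurs in neither run. Then $\mathbb E\,e_j\le3^{j-j_0+1}L^{O(1)}$ for $j\ge j_0$, with an exponent independent of $K$.*

### 3.3 Use of Neural Networks

For a network $\varphi$ on adjacency matrices, put $\bar\varphi(G)=\mathbb E_{Z\sim\mu_G}\varphi(Z)$, using the encoder of Theorem 1.

**Corollary 1.** *If $\varphi$ is $1$-Lipschitz for $\|\cdot\|$, then $\bar\varphi$ is isomorphism-invariant and $(\log n)^C$-Lipschitz for edit distance. Conversely, every function on $\mathcal G_n$ that is $1$-Lipschitz for edit distance equals $\bar\varphi$ for some $1$-Lipschitz ReLU network $\varphi$, whose size we do not bound.*

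By Kantorovich duality, the least $D$ for which an encoder is $D$-stable is exactly the worst factor by which averaging increases Lipschitz constants. Theorems 2 and 3 therefore apply to every invariant scheme that averages a network over renumberings.

## 4 Discussion

On multigraphs, the class-redundancy of stable relabeling is nearly factorial when $D=o(\log n)$ and single-exponential from polylogarithmic to linear $D$. The single-exponential bound is attained efficiently.

The constants in our construction are very large, and we make no practical claim for it. The transition between the two regimes is located only between $\log n$ and a power of $\log n$. Theorem 2 uses large multiplicities. For node-labeled simple graphs and polylogarithmic $D$, our bounds leave the class-redundancy between $2^{n/(\log n)^{O(1)}}$ and $2^{O(n)}$.

# Appendices

## A Theory

### A.1 An Entropy Inequality

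**Lemma 5.** *Let a finite group $\Gamma$ act on $\{0,1\}^m$ by Hamming isometries. Suppose each orbit $O$ carries a distribution $\rho_O$ supported on at most $R$ points. Put*
$$f(x)=|\Gamma x|\,\rho_{\Gamma x}(x),\qquad \tau(x,y)=\tfrac12\mathbb E_{\gamma\in\Gamma}|f(\gamma x)-f(\gamma y)|.$$
*Then, for uniform $x$ and with $y$ ranging over its neighbors,*
$$\mathbb E\log_2|\Gamma x|-\log_2R\le\mathbb E\sum_{y\sim x}\tau(x,y).$$

*Proof.* Draw $Z\sim\rho_{\Gamma x}$. It has density $f$ with respect to the uniform measure. Its orbit has entropy $m-\mathbb E\log_2|\Gamma x|$, so
$$H(Z)\le m-\mathbb E\log_2|\Gamma x|+\log_2R.$$
A bit with mean $t$ has entropy at least $1-|2t-1|$. Hence
$$H(Z)\ge\sum_iH(Z_i\mid Z_{-i})\ge m-\tfrac12\mathbb E\sum_{y\sim x}|f(x)-f(y)|.$$
Every $\gamma$ permutes the edges of the cube, so the subtracted term equals $\mathbb E\sum_{y\sim x}\tau(x,y)$. ∎

Always $\tau\le1$. If $x$ and $y$ have trivial stabilizers, samples from their orbits can be written uniquely as $\gamma x$ and $\gamma'y$. Then $\tau(x,y)$ is the total variation distance between the laws of $\gamma$ and $\gamma'$. So every coupling has $\Pr[\gamma\ne\gamma']\ge\tau(x,y)$.

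### A.2 Proof of Theorem 2

Gallager [17] proved the following for some constant $0<\delta<1$ and all large multiples $m$ of 6. There is a binary $(m/2)\times m$ matrix with six ones per row and three per column whose kernel $\mathcal C$ has minimum distance at least $\delta m$. Take the largest such $m$ with $18m\le n$.

Define a graph $T$ whose nodes are divided into groups.

- For each coordinate $i$ there is a group $\{(i,0),(i,1)\}$.
- For each row there is a group of 32 nodes, one for each even-weight assignment $\alpha$ to its six coordinates. The node $\alpha$ is adjacent to the six nodes $(i,\alpha_i)$.
- The remaining $n-18m$ nodes form singleton groups.

Number the groups, and put $t$ loops on each node of group $t$. An automorphism of $T$ preserves the groups and is determined by the vector $z$ of coordinate pairs that it swaps. The possible vectors are exactly those of $\mathcal C$.

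For $x\in\mathbb F_2^m$, let $G_x\in\mathcal G_n$ be $2nT$ with one extra loop at each $(i,x_i)$. The automorphism $z$ sends $G_x$ to $G_{x+z}$.

For every renumbered copy of $T$, fix a permutation taking it to $T$. If $Z$ is a copy of $G_x$, then $\lfloor Z/2n\rfloor$ is a copy of $T$. Its fixed permutation takes $Z$ to $G_{x+z}$ for some $z\in\mathcal C$. This decoding turns $\mu_{G_x}$ into a distribution on $x+\mathcal C$. That distribution depends only on the coset, and its support has size at most the class-redundancy $R$.

Let $y$ be a neighbor of $x$, so that $\operatorname{ed}(G_x,G_y)\le2$. Suppose $Z$ and $Z'$ decode to $x+z$ and $y+z'$ with $z\ne z'$. If $\lfloor Z/2n\rfloor\ne\lfloor Z'/2n\rfloor$, then $\|Z-Z'\|\ge2n-1$. Otherwise both are decoded by the same permutation, and $\|Z-Z'\|\ge2(\delta m-1)$. Stability therefore gives $\tau(x,y)\le D/(\delta m-1)$.

Apply Lemma 5 to the translations by $\mathcal C$. It yields
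$$\log_2R\ge\frac m2-\frac{mD}{\delta m-1}\ge\frac n{40}-\frac{2D}\delta.\qquad∎$$

### A.3 Proof of Theorem 3

Identify simple graphs with $\{0,1\}^m$, where $m=\binom n2$. Call $x$ *rigid* if $\|\gamma x-x\|\ge n/10$ for every node permutation $\gamma\ne\mathrm{id}$.

A permutation moving $t\ge2$ nodes moves at least $t(n-2)/2$ pairs. Along each of its cycles on pairs, all but one of the comparisons between $x$ and $\gamma x$ are independent fair bits. So $\|\gamma x-x\|$ dominates a sum of at least $t(n-2)/4$ such bits. It is below $n/10$ with probability $e^{-\Omega(tn)}$. There are at most $n^t$ such permutations, so a uniform $x$ is rigid with probability $1-e^{-\Omega(n)}$.

For rigid neighbors $x,y$ and $\gamma\ne\gamma'$ we have $\|\gamma x-\gamma'y\|\ge n/10-1$. Thus $\tau(x,y)\le D/(n/10-1)$. Using $\tau\le1$ for the other pairs, Lemma 5 gives
$$\log_2n!-\log_2R\le \frac{mD}{n/10-1}+o(1)=O(Dn).\qquad∎$$

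### A.4 Proof of Theorem 4

Use Gallager's matrix with the largest admissible $m\le n/5$. Define a graph $J_x$ as follows.

- Each row $g$ has a group $\{(g,0),(g,1)\}$.
- A coordinate $i$ lying in rows $g_1,g_2,g_3$ has a group of four nodes, one for each $\alpha\in\mathbb F_2^3$ with $\alpha_1+\alpha_2+\alpha_3=x_i$. The node $\alpha$ is adjacent to the three nodes $(g_t,\alpha_t)$.

Pad the graph and distinguish the groups by loops as in A.2. The isomorphism class of $J_x$ depends only on $x$ modulo the row space $\mathcal C^\perp$. Also $\operatorname{ed}(J_x,J_y)\le8|x-y|$.

Suppose $\|\gamma J_x-J_y\|=e$. At most $2e$ nodes meet a differing entry, and $\gamma$ sends every other node into its own group. Let $z_g$ record whether $\gamma$ swaps the pair of row $g$. Then $y_i=x_i+z_{g_1}+z_{g_2}+z_{g_3}$ unless an affected node lies in the group of $i$ or of one of its rows. So $x+y$ is within Hamming distance $12e$ of $\mathcal C^\perp$.

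Since $|\mathcal C^\perp|\le2^{m/2}$, at most a $2^{-m/5}$ fraction of the cube is within distance $m/20$ of $\mathcal C^\perp$. Thus independent uniform $x,y$ satisfy $\operatorname{ed}(J_x,J_y)\ge m/240$ except with probability $2^{-m/5}$.

The kernel $\exp(-\delta\|u-v\|_1/(8D))$ is positive definite on $\ell_1$. Let $\phi$ be its feature map and put $\Psi(x)=\sum_{u\in F(J_x)}\phi(u)$. Then $\|\Psi(x)\|\le R$ and
$$\|\mathbb E\Psi\|^2\le R^2\big(e^{-\delta m/(1920D)}+2^{-m/5}\big).$$

Obtain $y$ from a uniform $x$ by flipping each bit with probability $\varepsilon=1/(4000D)$. The upper distortion bound and Jensen's inequality give
$$\mathbb E\langle\Psi(x),\Psi(y)\rangle\ge\mathbb E\,e^{-\delta|x-y|}\ge e^{-\varepsilon\delta m}.$$
As $\Psi$ is invariant under $\mathcal C^\perp$, its Fourier transform is supported on $\mathcal C$. Hence
$$\mathbb E\langle\Psi(x),\Psi(y)\rangle\le\|\mathbb E\Psi\|^2+(1-2\varepsilon)^{\delta m}R^2\le3R^2e^{-2\varepsilon\delta m}.$$
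Therefore $R^2\ge e^{\varepsilon\delta m}/3$. ∎

## B Method

### B.1 Proof of Lemma 1

A node that has been bad forms a singleton cell. So any two nodes of a cell satisfy
$$|\operatorname{Dif}_j(u,u')|\le d.\tag{2}$$
By double counting, at most $4d^2$ nodes $w$ distinguish $u$ from at least a $1/(4d)$ fraction of its cell. This bounds the outgoing links. The graph underlying $\Lambda_j$ thus has degree less than $2d^3$.

*Hubs.* Fix $u$. Its cells are nested as $j$ grows. Consider the scales at which its cell has size in a given range $(2^{t-1},2^t]$, and let $X$ be the first of these cells. For $u'\in X$, let $\operatorname{Dif}^*(u')$ be $\operatorname{Dif}_j(u,u')$ at the last of these scales at which $u'$ shares the cell of $u$. This set has size at most $d$ and contains the earlier difference sets.

Every head of a link from $u$ at these scales lies in at least $|X|/(8d)$ of the sets $\operatorname{Dif}^*(u')$. So there are at most $8d^2$ such heads. Over all ranges, at most $8d^2(\ell+1)n$ ordered pairs are ever linked. The number of nodes that are ever hubs is therefore at most $8(\ell+1)n/d\le pn$.

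*Neighborhoods.* The matrix $P_j$ is symmetric and nonnegative, has row sums 1, and vanishes between components. This gives $|N_j(v)|\le2d^{14}$.

Let $f=P_j(v,\cdot)$. Summing $f+d^6\mathcal L_jf=\mathbf 1_v$ over a set $X$ gives
$$\sum_{x\in X}f(x)+d^6\sum_{xy\text{ an edge},\ x\in X,\ y\notin X}(f(x)-f(y))=\mathbf 1[v\in X].\tag{3}$$
Taking superlevel sets shows that $f$ changes by at most $d^{-6}$ along an edge.

Suppose $v\in U_j^+$ and $|N_j(v)|<d$. The component of $v$ has more than $d$ nodes, so every node of $N_j(v)$ is within distance $d$ of a node outside $N_j(v)$. Thus $f\le\eta+d^{-5}$ everywhere. Let $X$ consist of $N_j(v)\cup\{v\}$ and its neighbors. Then $|X|\le2d^4$, and every edge leaving $X$ starts where $f<\eta$. Now (3) gives
$$1\le2d^4(\eta+d^{-5})+4d^{13}\eta\le7/d,$$
which is false.

*Invariants.* (I1) holds by construction. The nodes of an active $c_j^+$-class received the same tag $\operatorname{name}(x)$ at the same scale $j'$. They lie in $N_{j'}(x)\cup\{x\}$, which has at most $d^{15}$ elements. This is (I2).

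Suppose $w$ splits an active $c_j^+$-class $X$. All members of a cell that do not link to $w$ have the cell's majority value at $w$. So some $u\in X$ links to $w$. The node $w$ is not a hub, since $c_j^+$ records links to hubs with their values. Hence $w$ lies in the component of $u$ and belongs to $U_j^+$. It has at most $d^3$ incoming links, so it splits at most $d^3$ such classes. This is (I3). ∎

### B.2 Proof of Lemma 2

Fix a scale $j\ge1$ and write $q=q_j$.

**Claim.** *At any level, let $u,u'$ lie in a cell $X$ and $w,w'$ in a cell $X'$. If there is no link in either direction between $u$ and $w$, or between $u'$ and $w'$, then $q(u,w)=q(u',w')$.*

Suppose $|X|>2d$. More than $(1-2\theta)|X|>d$ nodes $x\in X$ have both $q(x,w)=q(u,w)$ and $q(x,w')=q(u',w')$. By (2) and the symmetry of $q$, one of them has $q(x,w)=q(x,w')$, which gives the claim. The case $|X'|>2d$ is symmetric.

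Otherwise $\theta|X|\le1$ and $\theta|X'|\le1$, so a missing link means that the whole cell agrees. Then $q(u,w)=q(u',w)=q(u',w')$. This proves the claim.

Let $\sigma\in\Gamma_j$. It preserves the active sets and cells of all levels, and fixes all hubs. We show by downward induction on the level that it preserves $q$ on pairs of active nodes. At level $r$ these nodes are fixed, because their colors contain their names.

At level $i<r$, take $u,w\in U_j$. By induction we may assume that they are not both in $U_j^+$. A link between them then either enters a hub or lies in a retired component. In both cases $S_j$ records it with its value, so $q(\sigma u,\sigma w)=q(u,w)$. The same argument with $\sigma^{-1}$ applies if there is a link between $\sigma u$ and $\sigma w$. If neither pair is linked, the claim applies.

At level 0 all nodes are active, so $\sigma$ preserves $q_j$. For $j=h$ this says that $\sigma\in\operatorname{Aut}(G)$.

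The colors of $S_j$ determine those of $S_{j-1}$, and $q_j$ determines $q_{j-1}$. The arcs of $S_{j-1}$ are defined from these data without reference to node numbers. Hence $\sigma\in\Gamma_{j-1}$.

Since $\sigma$ preserves $q_j$, the quantity $|G_{\sigma u,\sigma w}-G_{uw}|$ is less than $\Delta_j$. It is therefore at most
$$\min(\Delta_j,|G_{\sigma u,\sigma w}-G_{u,\sigma w}|)+\min(\Delta_j,|G_{u,\sigma w}-G_{uw}|).$$
Sum over $u,w$ and use that $\sigma$ preserves $\operatorname{sk}_j$. In the absence of (F1), each of the two sums is at most $20L^2\Delta_jm$. For $j=0$ the bound follows from $\Delta_0\ge n^4$. ∎

### B.3 Proof of Lemma 3

*Invariance.* Replacing $\nu_j$ by $\nu_j\sigma$ with $\sigma\in\Gamma_j$ changes neither $\nu_jS_{j-1}$ nor $\nu_jS_j$, by Lemma 2. So $\beta_j$, $Y_j$ and the output do not depend on the choice of standard namings. Colors never mention the input numbering. Renumbering the input together with its random choices therefore changes neither the output nor the failure events. The random choices are exchangeable, so the output distribution depends only on the isomorphism class.

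*Event (F1).* A node $w$ separates $\operatorname{sk}_j(u)$ from $\operatorname{sk}_j(v)$ with probability $\min(|G_{uw}-G_{vw}|,\Delta_j)/(L\Delta_j)$, independently over $w$. So (F1) has probability at most $hn^2e^{-20L}$.

*Bad nodes and (F2).* Fix a level and condition on its input. For an ordered pair $(u,v)$, consider the first scale $j$, if any, at which both nodes lie in one active class and $|\operatorname{Dif}_j(u,v)|>d$. At most $nk$ pairs have such a scale, by (I1) and (I2). Call the pair *missed* if $\chi_j(u)=\chi_j(v)$ at that scale. Since $\chi_j$ only refines as $j$ grows, every bad node is the first member of a missed pair.

Being missed depends only on the labels in $\operatorname{Dif}_j(u,v)$. These are all zero with probability at most $(1-p)^d\le k^{-20}$. Otherwise condition on which labels are nonzero, and on the values of all but one of the nonzero labels in this set. At most one value of the remaining label makes the multisets equal. So a pair is missed with probability at most $2k^{-20}$.

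At level 0 this bounds the probability of (F2) by $2n^{-18}$. At later levels the expected number of missed pairs is at most $pn$. By (I2) and (I3), one label affects at most $hk^3=L^{O(1)}$ pairs. McDiarmid's bounded differences inequality shows that there are at most $2pn$ bad nodes, except with probability $\exp(-n/L^{O(1)})$.

*Event (F3).* The sets $U_j^+$ and $N_j(v)$ do not depend on the marks of their own level. A node is tagged at most once, so by Lemma 1 it is lost with probability at most $(1-p)^d\le p$. One mark affects at most $2hd^{14}$ of these events. The same inequality bounds the number of lost nodes by $2pn$. Chernoff bounds give at most $2pn$ nonzero labels, at most $2pn$ marks, and $|A|\le2n/L$. Together with the bound on hubs, (F3) without (F2) has probability $\exp(-n/L^{O(1)})$.

*Event (F4).* At each level, the length of a color becomes at most $L^{O(1)}$ times the sum of $n$ and its previous length. As $r=O(\log^*n)$, all components have descriptions of polynomial length. The prime for scale $j$ is independent of the arguments of $\operatorname{Place}_j$. For large $C_1$, (F4) thus has probability at most $n^{-10}$.

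*Counting.* Fix $G$. At a level $i<r$ the algorithm reads $\operatorname{id}(v)$ only for special nodes. So the output of a successful run is determined by the following records.

1. The shift $s$, the thresholds and the primes. There are $2^{O(L^2)}$ possibilities.
2. The set $A$ with the ranks and shifts of its members. There are $2^nn^{O(n/L)}=2^{O(n)}$ possibilities.
3. For each level $i<r$, the special nodes with their labels, marks and ids. The number of possibilities is at most
$$\sum_{t\le10p_in}\binom nt k_i^{23t}\le(k_i^{23}/p_i)^{10p_in}(1+p_i)^n=2^{O(n/\ell_i)}.$$
4. The ids at level $r$. There are at most $(k_*+1)^n$ possibilities.

By (1), the product is $2^{O(n)}$. ∎

### B.4 Proof of Lemma 4

Fix $j\ge j_0$ and put $t=j-j_0+1$. Let $E_i$ consist of $a$, $b$ and the nodes whose level-$i$ input color at scale $j$ differs between the runs. By (I1), other nodes have the same colors and activity at all scales $\le j$. Their matrix rows also agree. We have $E_0=\{a,b\}$.

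Put $\kappa_0=L$ and $\kappa_i=k_i$ for $i\ge1$. Fix a level $i<r$, condition on the earlier levels, and consider one scale in $[j_0,j]$. Say that *few* objects have a property if their expected number is at most $\kappa_i^{O(1)}|E_i|$.

*Links when $i\ge1$.* Let $X$ consist of $E_i$ and all nodes that share an active class with a member of $E_i$, in either run and at any scale $\le j$. Classes are nested, so $|X|\le(2k+1)|E_i|$.

A node outside $X$ has the same active classes in both runs, and their members have unchanged rows. Its name, its $\hat c$-color, its cell and its outgoing links therefore agree. So at most $8d^2|X|$ links differ. By (I2) and (I3), each node of $X$ is the head of at most $k^2$ links in each run. Hence few links have a head whose name differs.

*Links when $i=0$.* Names agree in the two runs, and no node is bad. So $\hat c$ differs only at $a$ and $b$, and at most four cell colors are affected. Consider one such color, carried by $m\ge1$ nodes other than $a,b$. For such a node $u$ and any $w$, the fraction of its cell that disagrees with $u$ at $w$ changes by at most $4/m$.

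The link $u\to w$ therefore changes with probability $O(d/m)$ over $\theta$. It can change only if one of the two fractions is at least $1/(4d)$. By (2), this happens for at most $8d^2$ nodes $w$. Summing over $u$ gives $O(d^3)$ changes in expectation. The links out of $a$ and $b$ add $O(d^2)$. So again few links differ.

*The remaining steps, at any level.* Hub status can differ only at the head of a differing link. A node whose status differs is a non-hub in one run, so at most $d^3$ links common to both runs enter it. Consequently few hub records differ, and few arcs of $\Lambda$ differ.

A component retired in one run is retired identically in the other unless it meets $E_i$ or a differing arc. It has at most $d$ nodes. So few nodes differ in their retired arcs or in membership of $U^+$.

Next,
$$P-P'=d^6P(\mathcal L'-\mathcal L)P',$$
and $P,P'$ are doubly stochastic. Thus $\sum_{v,w}|P(v,w)-P'(v,w)|$ is at most $4d^6$ per differing edge. The threshold $\eta$ is independent of both matrices. The expected number of entries that it separates is $O(d^{20})$ per differing edge, plus $O(n^{-18})$ for the discretization. So few sets $N(v)$ differ. A node whose name differs belongs to at most $2d^{14}$ of these sets in each run. It follows that few nodes have a $c^+$-color that differs for the first time at this scale.

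Summing over the $t$ scales gives
$$\mathbb E|E_{i+1}|\le t\,\kappa_i^{O(1)}\,\mathbb E|E_i|.$$
Level-$r$ names differ on at most $(2k_r+1)|E_r|$ nodes, and $\operatorname{sk}_j$ differs only at $a,b$. Using (1), we get $\mathbb E\,e_j\le t^rL^{O(1)}$. Finally, $t^r\le r!\,3^t\le L\,3^t$ for large $n$. ∎

### B.5 Proof of Theorem 1

Each run takes polynomial time. Colors have polynomial length, the matrices $P_j$ are computed in rational arithmetic, and Facts 1 and 2 handle the numbering. The failure conditions can also be checked in polynomial time. By Lemma 3, only stability remains.

Let $G,G'$ differ by one unit on $\{a,b\}$. Couple the runs as in Lemma 4, and suppose that both succeed.

*Comparing the numberings.* Put $\pi=\pi_h$. Since $\pi_jS_{j-1}=Y_{j-1}=\pi_{j-1}S_{j-1}$ for $j\ge2$, we have $\pi_j\in\pi_{j-1}\Gamma_{j-1}$. Hence $\pi\in\pi_j\Gamma_j$ for all $j\ge1$. We may therefore choose the standard namings in the first run so that $\pi_j=\pi$ for every $j$.

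Each of $S_j,S_j'$ has at most $e_j$ components that are absent from the other. Choose a standard naming $\nu_j'$ that agrees with $\nu_j$ on the common components, except those whose number exceeds the new count of their type. There are at most $e_j$ exceptions. So $\nu_j'$ and $\nu_j$ differ on at most $2d_0e_j$ nodes.

Put $\pi_0'=\pi$, and let $m_j$ count the nodes on which $\pi_j'$ and $\pi$ differ. Then $m_j=0$ for $j<j_0$.

The structures $Y_{j-1}=\pi S_{j-1}$ and $Y_{j-1}'=\pi_{j-1}'S_{j-1}'$ differ in $O(m_{j-1}+e_{j-1})$ components. The structures $\nu_jS_{j-1}$ and $\nu_j'S_{j-1}'$ differ in $O(e_{j-1}+d_0e_j)$ components. By Fact 2, each such difference changes $L^{O(1)}$ matched pairs of components. Consequently
$$m_j\le B\,(m_{j-1}+e_{j-1}+e_j)\tag{4}$$
for an integer $3\le B=L^{O(1)}$ that does not depend on $K$. We fix $K=4B$.

*Comparing the outputs.* The permutation $(\pi_{j-1}')^{-1}\pi_j'$ lies in $\Gamma_{j-1}'$ and moves at most $m_{j-1}+m_j$ nodes. Lemma 2 and the triangle inequality give
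$$\|\pi_h'G'-\pi G\|\le1+80L^2\sum_{j\ge j_0}m_j\Delta_{j-1}.\tag{5}$$

Condition as in Lemma 4, and count outcomes in which a run fails as zero. With $t=j-j_0+1$, Lemma 4 and (4) give $\mathbb E\,m_j\le(2B)^tL^{O(1)}$. Also $\Delta_{j-1}=K^{2-t}\Delta_{j_0}$. Since $K=4B$, the sum in (5) is dominated by a geometric series. The conditional expectation of (5) is thus at most $L^{O(1)}\Delta_{j_0}$.

The edit is visible at scale $j$ only if it crosses a rounding threshold for one of the shifts $s,s_a,s_b$. So $\Pr[j_0\le j]\le3/\Delta_j$, and
$$\mathbb E\,\Delta_{j_0}\le\sum_{j=1}^h\Delta_j\cdot\frac3{\Delta_j}=3h=O(L).$$

The outcomes in which both runs succeed therefore form a partial coupling of cost $L^{O(1)}$ and mass $1-O(n^{-10})$. Its marginals are dominated by $\mu_G$ and $\mu_{G'}$. Complete it arbitrarily. As $\mathcal G_n$ has diameter at most $n^5$, this adds $o(1)$ to the cost. Hence $W(\mu_G,\mu_{G'})\le L^{O(1)}$. ∎

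### B.6 Proof of Corollary 1

An optimal coupling gives $|\bar\varphi(G)-\bar\varphi(H)|\le W(\mu_G,\mu_H)$, which proves the first statement. For the second, let $g$ be $1$-Lipschitz for edit distance and put
$$\varphi(Z)=\min_{H\in\mathcal G_n}\big(g(H)+\|Z-H\|\big).$$
Absolute values and finite minima are computed exactly by ReLU networks. The function $\varphi$ is $1$-Lipschitz and equals $g$ on $\mathcal G_n$. Since $g$ is constant on isomorphism classes, $\bar\varphi=g$. ∎
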